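\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}

\title{When Does Prioritized Replay Converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-uniform experience replay changes the values that Q-learning learns, and \citet{ss21a} proposed using this bias to obtain safe policies. Their convergence theorem assumes that the replay probabilities converge. This cannot be checked in advance when the probabilities depend on the values being learned, and we show that the theorem also needs a correction. We prove a corrected version that allows priorities computed from the current TD error. Our main result treats the practical case, where a priority is stored with each experience and refreshed only when that experience is replayed. For a broad class of priority functions we give a necessary and sufficient condition: tabular Q-learning converges in every MDP if and only if the priority depends only on the \emph{sign} of the TD error. For every other function in the class, including the standard $(|\delta|+\epsilon)^{0.6}$, there is a random walk on a cycle on which the values almost surely have no limit. Finally, the convergent schemes that favor negative errors are safe: in every MDP, the return of the learned policy satisfies an exponential lower-tail bound.
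\end{abstract}

\section{Introduction}
Many reinforcement learning algorithms keep past transitions in a buffer and train on them repeatedly \citep{lin92,mnih15}. The transitions are often drawn non-uniformly, most commonly with a priority computed from the temporal-difference (TD) error \citep{schaul16}. In a stochastic environment this changes the distribution of outcomes that the learner sees. One must then ask whether learning still converges, and what kind of policy it produces.

\citet{ss21a} studied both questions for tabular Q-learning. Their main theorem asserts that the Q-values converge whenever the replay probabilities $w_t$ do. They use it to show that replaying low rewards can steer the policy away from an action that carries almost all of the reward variance. For prioritized replay, however, their hypothesis is circular: $w_t$ is computed from the Q-values, whose convergence is what we want to know. Moreover, implementations do not recompute all priorities at each step. They store a priority with each experience, so $w_t$ depends on Q-values from the distant past.

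We first show that convergence of $w_t$ is not sufficient for the algorithm of \citet{ss21a} as stated (Proposition~\ref{prop:counter}). Theorem~\ref{thm:current} repairs their result and extends it to priorities that depend on the current TD error.

Our main result, Theorem~\ref{thm:main}, determines which priority functions remain convergent once priorities are stored. It assumes nothing about the limiting behavior of $w_t$. If the priority takes one value on negative errors and another on the rest, the algorithm converges in every MDP. For any other priority function in our class, it almost surely fails to converge in some MDP with a single action. The failure involves no function approximation and no off-policy data, and it disappears if priorities are recomputed at every step.

We then return to safety. When negative errors get the larger priority, Theorem~\ref{thm:safe} bounds the probability that the learned policy earns a low return. The bound holds in every MDP, with no condition on the reward variances.

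\section{Previous work}
\paragraph{Experience replay}
Convergence under uniform replay has been studied for Q-learning \citep{ss21b}, actor-critic methods \citep{dicastro22} and TD learning \citep{lim24}. For non-uniform replay, the closest convergence statement is that of \citet{ss21a}. \citet{fujimoto20} show that prioritized sampling has the same expected gradient as uniform sampling with a different loss; their analysis explicitly takes priorities to be current. \citet{pan22} prove a related equivalence and identify outdated priorities as a limitation, and \citet{ma26} propose decaying priorities with age. \citet{lopez26} quantify and correct the distortion of outcomes within a state-action pair. We know of no earlier theorem that establishes convergence or non-convergence of Q-learning with stored TD-error priorities.

\paragraph{Safe reinforcement learning}
\citet{mihatsch02} obtain risk-averse values by scaling positive and negative TD errors differently, and \citet{shen14} prove convergence when a more general increasing utility is applied to the error. The limits that appear below are their fixed points. Theorem~\ref{thm:current} can be viewed as combining their analysis with the equivalence of \citet{fujimoto20}. These works have no buffer, so the issue behind Theorem~\ref{thm:main} does not arise in them. The fixed point for sign-based priorities is a recursive expectile, whose robust interpretation is known \citep{bellini14,clavier24}.

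\paragraph{Techniques}
We use comparison arguments in the style of \citet{tsitsiklis94}. The monotonicity behind our positive result is that of strategy iteration in stochastic games \citep{hoffman66}. The negative result follows the principle that noise prevents convergence to unstable equilibria \citep{pemantle90,brandiere96}, with a change of variables familiar from two-timescale analysis \citep{konda04}. Since our state includes a growing buffer, we give the argument in full.

\section{Setting and algorithm}
\subsection{Setting}
We consider an MDP with finitely many states, actions and reward values, and a discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a state-action pair and $z=(x,r,s')$ for a transition. Let $Z_x$ be the set of possible transitions from $x$, and $q(z)>0$ the probability of $z$ given $x$. The TD error of $z$ is
\[
\delta_z(Q)=r+\gamma\max_{a'}Q(s',a')-Q(x).
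\]
An \emph{update} with $z$ and step size $\alpha\in[0,1]$ adds $\alpha\delta_z(Q)$ to $Q(x)$. Each iteration performs at most one update. Let $\F_t$ be the history before iteration $t$. Let $\nu_t(z)$ be the probability, given $\F_t$, that iteration $t$ updates with $z$, and put $\nu_t(x)=\sum_{z\in Z_x}\nu_t(z)$. All norms are maximum norms.

A \emph{priority function} is a function $\psi:\mathbb{R}\to(0,\infty)$ such that:
\begin{itemize}
\item its restrictions to $(-\infty,0)$ and $[0,\infty)$ extend to positive $C^2$ functions on the closed half-lines (a jump at $0$ is allowed);
\item $u(\delta):=\delta\,\psi(\delta)$ is strictly increasing.
\end{itemize}
This includes $(|\delta|+\epsilon)^{p}$ for all $\epsilon,p>0$. We call $\psi$ \emph{sign-based} if it is constant on each of the two half-lines. Up to scaling, it is then
\[
\psi_\kappa(\delta)=\kappa\,\one\{\delta<0\}+\one\{\delta\ge0\}\qquad\text{for some }\kappa>0.
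\]

\subsection{Q-learning with stored priorities}
Algorithm~\ref{alg} learns from replayed transitions and refreshes a priority when its item is replayed, as in \citet{schaul16}. A new item gets its priority from its TD error, as in \citet{horgan18}. The buffer is unbounded, as in \citet{ss21a,ss21b}. Repeated occurrences of a transition are separate items.

\begin{algorithm}[ht]
\caption{Q-learning with stored priorities}\label{alg}
\begin{algorithmic}
\STATE input: priority function $\psi$, replay probability $v\in(0,1)$, step sizes $\alpha_t=t^{-\omega}$ with $\omega\in(\frac12,1)$, initial values $Q_1$, initial state $s_1$
\FOR{$t=1,2,\dots$}
\STATE With probability $1-v$ (and always when $t=1$):
\STATE\quad choose an action at $s_t$, observe a transition $z$, and move to its next state;
\STATE\quad append $z$ to the buffer with priority $\psi(\delta_z(Q_t))$.
\STATE Otherwise:
\STATE\quad draw an item $i$ with probability proportional to its priority $p_t(i)$;
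\STATE\quad update with its transition $z_i$ and step size $\alpha_t$;
\STATE\quad set $p_{t+1}(i)=\psi(\delta_{z_i}(Q_t))$.
\STATE All other quantities stay unchanged.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $N_t(x)$ and $N_t(z)$ count the items from pair $x$ and the copies of $z$ stored before iteration $t$. Actions may depend on the history in any way, subject to the following condition, which allows exploration to decay.

\begin{assumption}\label{ass}
There is $\sigma\in[0,\frac{1-\omega}{3})$ such that $\liminf_t N_t(x)/t^{1-\sigma}>0$ almost surely, for every $x$.
\end{assumption}

\subsection{Convergence with current priorities}
We first identify the candidate limits.

\begin{lemma}\label{lem:fixed}
Let $b(z)\ge0$ be weights with positive sum on every $Z_x$. There is a unique table $Q^{\psi,b}$ such that $\sum_{z\in Z_x}b(z)\,u(\delta_z(Q^{\psi,b}))=0$ for all $x$.
\end{lemma}

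This is a contraction argument, as in \citet{shen14}; see Appendix~\ref{app:fixed}. We write $Q^\psi=Q^{\psi,q}$.

The algorithm of \citet{ss21a} updates with a replayed transition, drawn from $w_t$, with probability $v$, and with a new transition otherwise. If $\pi_t(x)$ is the conditional probability that the learner selects the pair $x$, then
\[
\nu_t(z)=(1-v)\,\pi_t(x)\,q(z)+v\,w_t(z).
\]
Their proof omits the factor $\pi_t(x)$, and this affects the conclusion.

\begin{proposition}\label{prop:counter}
There is an instance of Algorithm 1 of \citet{ss21a} in which $w_t$ converges uniformly, the step sizes are $t^{-0.6}$, and the policy is greedy in the limit with infinite exploration, but $Q_t$ almost surely has no limit.
\end{proposition}

The example, in Appendix~\ref{app:counter}, has an action that is both explored and replayed at vanishing rates, whose ratio oscillates. The remedy is to place the hypothesis on $\nu_t$ within each pair. The next theorem does so for any source of updates, online or replayed.

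\begin{theorem}\label{thm:current}
Suppose that almost surely
\[
\nu_t(z)=c_t(x)\,b_t(z)\,\psi(\delta_z(Q_t))\qquad(z\in Z_x),
\]
where $c_t(x)\ge0$ is arbitrary and the weights $b_t\ge0$ converge to some $b$ as in Lemma~\ref{lem:fixed}. Let the step sizes $\alpha_t(x)\in[0,1]$ be $\F_t$-measurable, and suppose that those actually applied to each pair have infinite sum and finite sum of squares. Then $Q_t\to Q^{\psi,b}$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:current}. Two special cases are relevant here.

First, modify the algorithm of \citet{ss21a} so that a replayed sample is discarded unless it starts from the pair currently selected. Then the theorem applies with $\psi\equiv1$, $c_t=\pi_t$ and $b_t=(1-v)q+vw_t$, and gives exactly the limit they claim.

Second, modify Algorithm~\ref{alg} so that all priorities are recomputed at every iteration. Under Assumption~\ref{ass} the theorem applies with $b_t(z)=N_t(z)/N_t(x)$, so $Q_t\to Q^\psi$ for \emph{every} priority function.

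\subsection{Convergence with stored priorities}
We now analyze Algorithm~\ref{alg} itself, under Assumption~\ref{ass}. Storing priorities creates no new limits, because most priorities are eventually computed from late iterates.

\begin{lemma}\label{lem:limit}
Almost surely, if $Q_t$ converges then its limit is $Q^\psi$.
\end{lemma}

The Q-values also move faster than the buffer, so they follow any slowly varying table that nearly solves the Bellman equation of the weighted buffer. Call a positive sequence $h_t$ \emph{$\beta$-regular} if $h_t$ is non-increasing and $t^\beta h_t$ is non-decreasing.

\begin{lemma}\label{lem:track}
Let $\beta>0$ and $2\beta+\sigma<\omega$. Almost surely, the following holds for all $\beta$-regular sequences $h_t$ and all sequences of tables $R_t$. If
\[
\|R_{t+1}-R_t\|=o(t^{-\omega-\sigma}h_t),\qquad
\sum_{z\in Z_x}\frac{\nu_t(z)}{\nu_t(x)}\,\delta_z(R_t)=o(h_t)\quad\text{for all }x,
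\]
then $\|Q_t-R_t\|=o(h_t)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:track}. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix any priority function $\psi$, any $v\in(0,1)$ and any $\omega\in(\frac12,1)$, and run Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] If $\psi$ is sign-based, then $Q_t\to Q^\psi$ almost surely, for every MDP, discount factor and initialization, and every behavior satisfying Assumption~\ref{ass}.
\item[(b)] If $\psi$ is not sign-based, there is an MDP with a single action, satisfying Assumption~\ref{ass} with $\sigma=0$, in which $Q_t$ almost surely has no limit. This holds for all $\gamma$ sufficiently close to $1$ and every initialization.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:a} and~\ref{app:b}. For (a), take $\kappa\ge1$. Every priority written is the largest possible if the error is negative, and the smallest possible otherwise. Up to a summable error, each write therefore lowers the optimal values of the weighted buffer, however outdated the other priorities are. These values are bounded, so they converge.

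For (b), we use a random walk on a cycle. When priorities are frozen, the weighted walk drifts slightly in one direction. When priorities respond to the values, the linearized update has a drift in the opposite direction. As a result, refreshing priorities amplifies a long wave in the value error, and $Q^\psi$ is unstable.

\section{Replay for safety}
By Theorem~\ref{thm:main}, a designer who wants convergence in every MDP has a single parameter to choose, namely $\kappa$. Taking $\kappa=1$ gives uniform replay. Taking $\kappa>1$ gives a safe policy in the following sense.

Let $G=\sum_{k\ge0}\gamma^kr_k$ be the return. Let $\mathcal U_\kappa$ be the set of models $q'$ obtained by multiplying each $q(z)$ by a factor in $[1,\kappa]$ and renormalizing on each $Z_x$.

\begin{theorem}\label{thm:safe}
Run Algorithm~\ref{alg} with $\psi=\psi_\kappa$, $\kappa>1$, under Assumption~\ref{ass}, and let $V(s)=\max_aQ^\psi(s,a)$. Almost surely, for all large $t$, every policy $\pi$ that is greedy for $Q_t$ satisfies the following from every initial state $s$.
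\begin{enumerate}
\item[(a)] If $\Delta>0$ bounds $|\delta_z(Q^\psi)|$ over the transitions that $\pi$ can make, then in the true MDP
\[
\Pr{}^{\pi}\big(G\le V(s)-y\big)\le\kappa^{-y/\Delta}\qquad\text{for all }y\ge0.
\]
\item[(b)] $V(s)=\min_{q'\in\mathcal U_\kappa}\E^\pi_{q'}G=\max_{\pi'}\min_{q'\in\mathcal U_\kappa}\E^{\pi'}_{q'}G$. In particular, $V(s)$ is at least any return that some policy guarantees with probability one.
\end{enumerate}
\end{theorem}

For non-constant rewards one may always take $\Delta=(r_{\max}-r_{\min})/(1-\gamma)$, which does not depend on $\kappa$. Part (a) is the classical exponential supermartingale bound on ruin probabilities, and part (b) is the robust interpretation of expectiles mentioned above. Theorem~\ref{thm:main} is what makes these guarantees attainable through replay with stored priorities. The proof is in Appendix~\ref{app:safe}.

\section{Conclusions}
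With current priorities, tabular Q-learning converges for every priority function in our class. With stored priorities, exactly the sign-based functions converge in every MDP, and those that favor negative errors come with a safety guarantee.

Our results are asymptotic, and the counterexample needs a discount factor close to $1$. We have not treated finite buffers, insertion at maximal priority, or importance-sampling corrections. It also remains open which priority functions converge in every MDP with a given discount factor.

\appendix
\section{Appendix}
Every update is a convex combination of an old value and a target, so $\|Q_t\|\le\max\{\|Q_1\|,\max|r|/(1-\gamma)\}$. Hence TD errors are bounded, and all priorities lie in a deterministic interval $[p_-,p_+]$ with $p_->0$. Throughout we use the decomposition
\begin{equation}\label{eq:drift}
Q_{t+1}(x)=Q_t(x)+\alpha_t(x)\sum_{z\in Z_x}\nu_t(z)\delta_z(Q_t)+m_t(x).
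\end{equation}
We call the middle term the drift. The martingale differences $m_t(x)$ satisfy $|m_t(x)|\le C\alpha_t(x)$ and $\E[m_t(x)^2\mid\F_t]\le C\alpha_t(x)^2\nu_t(x)$ for a deterministic $C$. Thus $\sum_tm_t(x)$ converges almost surely on the event $\sum_t\alpha_t(x)^2\nu_t(x)<\infty$.

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}
Let $TQ(x)$ be the solution $y$ of $\sum_{z\in Z_x}b(z)\,u(r+\gamma\max_{a'}Q(s',a')-y)=0$. It exists and is unique because $u$ is continuous and strictly increasing with $u(0)=0$. Replacing $Q$ by $Q'$ moves each target by at most $\gamma\|Q-Q'\|$. By monotonicity it moves the solution by at most as much. So $T$ is a contraction, and $Q^{\psi,b}$ is its unique fixed point. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Take one state, $v=\frac12$, and two actions: $a_0$ pays $2$, and $a_1$ pays $\pm1$ with equal probabilities. The learner takes the non-greedy action with probability $\epsilon_t=t^{-0.1}$. Divide time into consecutive finite blocks, each with $\sum\alpha_t\epsilon_t\ge1$.

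Replay arbitrarily until all three transitions have been seen. After that, in even blocks $w_t$ is the point mass on the transition of $a_0$. In odd blocks it moves mass $\epsilon_t$ from there to the transition with reward $-1$. Then $w_t$ converges uniformly. Each action is taken infinitely often, and the step sizes applied to it have infinite sum.

Consider a path on which the martingale series in \eqref{eq:drift} converge and $Q_t\to Q$. Both drift series then converge. With $V=\max_aQ(a)$, this forces $Q(a_0)=2+\gamma V$ and $Q(a_1)\le1+\gamma V$, so $a_0$ is eventually greedy. Put $e=\gamma V-Q(a_1)$. The drift of $Q_t(a_1)$ is $\frac12\alpha_t\epsilon_t(e+o(1))$ in even blocks and $\frac12\alpha_t\epsilon_t(2e-1+o(1))$ in odd blocks. Its block sums must tend to zero, which requires both $e=0$ and $e=\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:current}}\label{app:current}
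We use a deterministic lemma.

\begin{lemma}\label{lem:scalar}
Let $e_t,m_t,\ell$ be real, and let $a_t\ge0$ with $\sum a_t=\infty$. Suppose that for all large $t$,
\[
e_t\ge\ell\ \Rightarrow\ e_{t+1}\le e_t-2a_t+m_t,\qquad e_t<\ell\ \Rightarrow\ e_{t+1}\le\ell+o(1),
\]
and that $\sup_{l\ge k}\sum_{t=k}^{l-1}(m_t-a_t)\to0$ as $k\to\infty$. Then $\limsup e_t\le\ell$.
\end{lemma}
\begin{proof}
If $e_t\ge\ell$ for all large $t$, summing gives $e_t\to-\infty$, a contradiction. So $e_t<\ell$ infinitely often. For large $l$ with $e_l\ge\ell$, let $k-1$ be the last earlier time with $e_{k-1}<\ell$. Then $k\to\infty$ with $l$, and $e_l\le e_k+\sum_{t=k}^{l-1}(m_t-a_t)\le\ell+o(1)$.
\end{proof}

By the conditional Borel--Cantelli lemma for bounded non-negative variables, almost surely $\sum\alpha_t(x)\nu_t(x)=\infty$ and $\sum\alpha_t(x)^2\nu_t(x)<\infty$. Hence $\sum m_t(x)$ converges. Since $\nu_t(x)=O(c_t(x))$, we also have $\sum\alpha_t(x)c_t(x)=\infty$. The applied step sizes tend to zero, so $Q_{t+1}-Q_t\to0$.

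Fix such a path. Put $Q^*=Q^{\psi,b}$, $e_t=Q_t-Q^*$ and $D=\limsup\|e_t\|<\infty$, and let $\epsilon>0$. If $t$ is large and $e_t(x)\ge\gamma D+2\epsilon$, then $\delta_z(Q_t)\le\delta_z(Q^*)-\epsilon$ for all $z\in Z_x$. The drift at $x$ is then at most
\[
\alpha_t(x)c_t(x)\sum_{z\in Z_x}b_t(z)\,u(\delta_z(Q^*)-\epsilon),
\]
and the last sum has a strictly negative limit. Lemma~\ref{lem:scalar}, with $a_t$ a small multiple of $\alpha_t(x)c_t(x)$, gives $\limsup e_t(x)\le\gamma D+2\epsilon$. The symmetric argument applies to $-e_t(x)$. As $\epsilon$ is arbitrary, $D\le\gamma D$, so $D=0$. \qed

\subsection{Proofs of Lemmas~\ref{lem:limit} and~\ref{lem:track}}\label{app:track}
The outcomes of successive executions of a pair are i.i.d. By the law of the iterated logarithm, almost surely
\begin{equation}\label{eq:freq}
N_t(z)/N_t(x)=q(z)+O(N_t(x)^{-1/3}).
\end{equation}
Let $\theta_t(z)$ be the mean priority of the stored copies of $z$, which is defined for large $t$. Let $P_t\le p_+t$ be the total priority. Then, for large $t$,
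\begin{equation}\label{eq:nu}
\nu_t(z)=\frac{vN_t(z)\theta_t(z)}{P_t},\qquad
a_t(x):=\alpha_t\nu_t(x)\ge\underline a_t:=c_0t^{-\omega-\sigma},
\end{equation}
where $c_0>0$ may depend on the path. Since $\omega+\sigma<1$, we have $1/t=o(\underline a_t)$.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Suppose $Q_t\to Q$. An item stored at time $k$ always carries a priority computed at a time at least $k$. So $\theta_t(z)\to\psi(\delta_z(Q))$ if $\delta_z(Q)\ne0$, and in all cases $\theta_t(z)\delta_z(Q_t)\to u(\delta_z(Q))$. The drift at $x$ is therefore
\[
\frac{\alpha_tvN_t(x)}{P_t}\Big(\sum_{z\in Z_x}q(z)u(\delta_z(Q))+o(1)\Big).
\]
The drift series converges by \eqref{eq:drift}, while the positive prefactors have infinite sum. So the inner sum vanishes for all $x$, and $Q=Q^\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Define $f_1=0$ and $f_{t+1}(x)=(1-a_t(x))f_t(x)+m_t(x)$. We first show that $f_t=o(t^{-\beta})$ almost surely.

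Fix $x$ and a sign, and put $e_t=\pm t^\beta f_t(x)$ and $m'_t=\pm(t+1)^\beta m_t(x)$, so that $|m'_t|\le Ct^{\beta-\omega}$. Given $\epsilon>0$ and $k$, let $\lambda=2\epsilon k^{\omega-\sigma-2\beta}/C^2$. By Hoeffding's lemma, $\exp\big(\lambda\sum_{t=k}^{l-1}(m'_t-\epsilon t^{-\omega-\sigma})\big)$ is a supermartingale in $l$. Hence
\[
\Pr\Big(\sup_{l\ge k}\sum_{t=k}^{l-1}(m'_t-\epsilon t^{-\omega-\sigma})>\epsilon\Big)\le\exp(-2\epsilon^2k^{\omega-\sigma-2\beta}/C^2).
\]
This is summable in $k$. By Borel--Cantelli, applied for all rational $\epsilon$, the last hypothesis of Lemma~\ref{lem:scalar} holds almost surely for $m'_t$ and every positive multiple of $\underline a_t$. Also,
\[
e_{t+1}=(1+1/t)^\beta(1-a_t(x))e_t+m'_t,
\]
and the coefficient of $e_t$ eventually lies in $[0,1-\underline a_t/2]$. Lemma~\ref{lem:scalar} with any $\ell>0$ and $a_t=\ell\underline a_t/4$ gives $\limsup e_t\le\ell$. Thus $f_t=o(t^{-\beta})$.

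The rest of the proof is deterministic. Regularity gives $f_t=o(h_t)$. Put $E_t=Q_t-R_t-f_t$. For $z\in Z_x$,
\[
\big|\delta_z(Q_t)-\delta_z(R_t)+E_t(x)+f_t(x)\big|\le\gamma\|E_t+f_t\|.
\]
Together with \eqref{eq:drift} and the hypotheses on $R_t$, this yields
\[
|E_{t+1}(x)|\le\big(1-(1-\gamma)a_t(x)\big)\|E_t\|+a_t(x)\,o(h_t).
\]
Fix $\epsilon>0$ and let $g_t=(\|E_t\|/h_t-\epsilon)^+$. Eventually the $o(h_t)$ term is at most $(1-\gamma)\epsilon h_t$, and then $\|E_{t+1}\|/h_t\le\epsilon+(1-(1-\gamma)\underline a_t)g_t$. Since $h_t/h_{t+1}\le1+1/t$, for large $t$
\[
g_{t+1}\le\big(1-\tfrac12(1-\gamma)\underline a_t\big)g_t+\epsilon/t.
\]
As $1/t=o(\underline a_t)$, we get $g_t\to0$. This holds for every $\epsilon$, so $E_t=o(h_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}
For a vector $\theta$ with entries in $[p_-,p_+]$, let $\Phi(\theta)$ be the optimal Q-table of the MDP with probabilities proportional to $q(z)\theta(z)$. It is bounded uniformly in $\theta$, and $\sum_{z\in Z_x}q(z)\theta(z)\delta_z(\Phi(\theta))=0$. We claim that, with the same sign on both sides,
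\begin{equation}\label{eq:pert}
\max_x\pm\big(\Phi(\theta')-\Phi(\theta)\big)(x)\le
\frac{\max_z\big[\pm(\theta'(z)-\theta(z))\,\delta_z(\Phi(\theta))\big]^+}{p_-(1-\gamma)}.
\end{equation}
For the plus sign, suppose the left side equals $D>0$ and is attained at $x$. Then $\delta_z(\Phi(\theta'))\le\delta_z(\Phi(\theta))-(1-\gamma)D$ on $Z_x$. Summing with weights $q\theta'$ gives
\[
0\le\sum_{z\in Z_x}q(z)(\theta'(z)-\theta(z))\delta_z(\Phi(\theta))-p_-(1-\gamma)D,
\]
which proves the claim. The minus sign is symmetric.

Take $\beta=(1-\omega)/3$, $h_t=t^{-\beta}$ and $R_t=\Phi(\theta_t)$. Then $\sigma<\beta<\frac16$, $2\beta+\sigma<\omega$, and $\beta+2\sigma<1-\omega$. Each iteration writes one priority, so $\|\theta_{t+1}-\theta_t\|=O(t^{\sigma-1})$. By \eqref{eq:pert},
\[
\|R_{t+1}-R_t\|=O(t^{\sigma-1})=o(t^{-\omega-\sigma}h_t).
\]
By \eqref{eq:freq} and \eqref{eq:nu}, the residual in Lemma~\ref{lem:track} is $O(t^{-(1-\sigma)/3})=o(h_t)$. That lemma gives $\|Q_t-R_t\|=o(t^{-\beta})$.

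Now let $\psi=\psi_\kappa$ with $\kappa\ge1$. Suppose iteration $t$ writes a priority for a copy of $z$, new or old. If $\delta_z(Q_t)<0$, it writes the largest possible value, so the mean priority of $z$ cannot decrease. Otherwise it writes the smallest, so the mean cannot increase. Hence
\[
(\theta_{t+1}(z)-\theta_t(z))\,\delta_z(Q_t)\le0\qquad\text{for all }z.
\]
Replacing $Q_t$ by $R_t$ changes the left side by $O(t^{\sigma-1-\beta})$. So \eqref{eq:pert} gives $R_{t+1}(x)\le R_t(x)+O(t^{\sigma-1-\beta})$. The errors are summable because $\beta>\sigma$, and $R_t$ is bounded, so $R_t$ converges. For $\kappa<1$ the inequalities are reversed and the conclusion is the same. Thus $Q_t$ converges, and by Lemma~\ref{lem:limit} its limit is $Q^\psi$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}
\paragraph{Step 1: the MDP.}
Let $\eta(r)=r\psi'(r)/\psi(r)$ for $r\ne0$. This function is continuous on each open half-line and tends to $0$ as $r\to0$. It is not identically zero, since $\psi$ is not sign-based. So we can fix $r_1\ne0$ such that $\eta_1=\eta(r_1)$ satisfies $0<|\eta_1|\le\frac15$.

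For a large integer $n$, set
\[
\varrho=1+\frac{24\pi^2}{5\eta_1n^2}>0.
\]
Let $r_0$ have sign opposite to $r_1$, with $0<|r_0|<|r_1|/\varrho$. Put $r_{-1}=r_0$ and $\eta_0=\eta(r_0)$. There is one action and the states are $x\in\mathbb Z_n$. From $x$ the walk moves to $x+j$, where $j\in\{1,-1,0\}$, with probability $q_j$ and reward $r_j$. Choose the $q_j$ so that the numbers $W_j=q_j\psi(r_j)$ satisfy
\[
W_1:W_{-1}:W_0=1:\varrho:\big(|r_1/r_0|-\varrho\big).
\]
Then $\sum_jq_ju(r_j)=0$, so $Q^\psi=0$.

Indexed by iterations, $(s_t)_{t\ge2}$ is an irreducible Markov chain with uniform stationary law. Put $d=(1-v)/n$. By the law of the iterated logarithm for finite chains, the number of stored jumps $j$ from $x$ is almost surely
\begin{equation}\label{eq:counts}
N_t(x,j)=dq_jt+O(\sqrt t\log t).
\end{equation}
So Assumption~\ref{ass} holds with $\sigma=0$. By Lemma~\ref{lem:limit}, it suffices to show that the event $\Omega_0=\{Q_t\to0\}$ has probability zero.

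\paragraph{Step 2: a matrix and its spectrum.}
Let $D_jQ(x)=\gamma Q(x+j)-Q(x)$, so that jump $j$ from $x$ has TD error $r_j+D_jQ(x)$. Define
\[
L_1=-W_1D_1,\qquad L_0=-W_0D_0-W_{-1}D_{-1},\qquad L=L_1+L_0.
\]
The matrix $L$ is invertible, being a positive multiple of the identity minus $\gamma$ times a stochastic matrix. Put $\bar p=\sum_jW_j$ and, for $c\in\{0,1\}$,
\[
\lambda_c=1+\frac{v\psi(r_c)}{(1-v)\bar p}.
\]
For triples of tables $Y=(Y^1,Y^0,Y^*)$, define the linear maps
\begin{gather*}
\Sigma Y=Y^1+Y^0+Y^*,\qquad \Lambda Y=(\lambda_1Y^1,\lambda_0Y^0,Y^*),\\
BQ=(\lambda_1\eta_1L_1Q,\ \lambda_0\eta_0L_0Q,\ 0),\qquad M=-\Lambda-BL^{-1}\Sigma.
\end{gather*}
Step 3 will show that $M$ governs the evolution of the priorities.

\begin{lemma}\label{lem:spec}
One can choose $n$ and $r_0$ so that, for all $\gamma$ close enough to $1$, the matrix $M$ has an eigenvalue with positive real part and none with real part in $[-\frac12,0]$.
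\end{lemma}
\begin{proof}
All blocks of $M$ are circulant. On the Fourier mode $x\mapsto e^{\mathrm i\varphi x}$, where $\varphi=2\pi m/n$, the matrix $L_1L^{-1}$ acts as the scalar
\[
\tau=\frac{1-\gamma e^{\mathrm i\varphi}}{1-\gamma e^{\mathrm i\varphi}+\varrho(1-\gamma e^{-\mathrm i\varphi})+(|r_1/r_0|-\varrho)(1-\gamma)},
\]
and $M$ acts as
\[
-\begin{pmatrix}
\lambda_1(1+\eta_1\tau)&\lambda_1\eta_1\tau&\lambda_1\eta_1\tau\\
\lambda_0\eta_0(1-\tau)&\lambda_0(1+\eta_0(1-\tau))&\lambda_0\eta_0(1-\tau)\\
0&0&1
\end{pmatrix}.
\]
Fix $n$, and let first $\gamma\to1$ and then $r_0\to0$. Then $\eta_0\to0$, and each $\lambda_c$ tends to a finite $\bar\lambda_c\ge1$. The scalar $\tau$ tends to $\tau_0=0$ for $m=0$, and to $\tau_m=(1-\varrho e^{-\mathrm i\varphi})^{-1}$ for $1\le m\le n-1$. The limiting matrix is triangular, with eigenvalues $-\bar\lambda_1(1+\eta_1\tau_m)$, $-\bar\lambda_0$ and $-1$. For $m\ne0$,
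\[
\re(1+\eta_1\tau_m)=1+\frac{\eta_1}2-\frac{\eta_1(\varrho^2-1)}{2(1-\varrho)^2+8\varrho\sin^2(\pi m/n)}.
\]
For fixed $m$ and $n\to\infty$, this tends to $1+\eta_1/2-6/(5m^2)$. The limit is at most $-0.1$ for $m=1$ and at least $0.6$ for $m=2$. Since $\eta_1(\varrho^2-1)>0$, the minimum of the displayed expression over $2\le m\le n-2$ is attained at $m=2$.

So for large $n$, $\re(1+\eta_1\tau_m)$ is negative for $m\in\{1,n-1\}$ and exceeds $\frac12$ for all other $m$. Fix such an $n$. By continuity of eigenvalues, the lemma holds for a sufficiently small $r_0$ and then all $\gamma$ sufficiently close to $1$.
\end{proof}

\paragraph{Step 3: linearization.}
Fix parameters as in Lemma~\ref{lem:spec}, and choose $\beta$ with
\[
\max\{\tfrac14,\omega-\tfrac12\}<\beta<\tfrac\omega2.
\]
Define
\[
h_t=\sup_{k\ge1}\,(\|Q_k\|+k^{-\beta})\min\{1,(k/t)^\beta\}.
\]
This sequence is $\beta$-regular, satisfies $h_t\ge\|Q_t\|+t^{-\beta}$, and tends to $0$ on $\Omega_0$. It depends on the future, and we use it only in pathwise bounds. The estimates below hold almost surely on $\Omega_0$, with constants that may depend on the path.

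Let $\mathcal B_t(x,c)$ be the set of stored items from $x$ with reward $r_c$. For such an item put $\varepsilon_t(i)=p_t(i)-\psi(r_c)$. The function $\psi$ is $C^2$ near $r_0$ and $r_1$. If item $i$ was stored at time $k$, its priority was computed at a time at least $k$, so $|\varepsilon_t(i)|=O(h_k)=O((t/k)^\beta h_t)$. Since $2\beta<1$,
\begin{equation}\label{eq:stale}
\frac1t\sum_i|\varepsilon_t(i)|=O(h_t),\qquad\frac1t\sum_i\varepsilon_t(i)^2=O(h_t^2).
\end{equation}
Define $Y_t=(Y_t^1,Y_t^0,Y_t^*)$ by
\[
Y^c_t(x)=\frac{r_c}{dt}\sum_{i\in\mathcal B_t(x,c)}\varepsilon_t(i),\qquad
Y^*_t(x)=\frac1{dt}\sum_jN_t(x,j)u(r_j).
\]
By \eqref{eq:counts} and \eqref{eq:stale}, $Y_t=O(h_t)$ and $P_t/t=(1-v)\bar p+O(h_t)$.

The items with jump $j$ from $x$ have total priority $dt(W_j+O(h_t))$. The sum of priority times reward over all items from $x$ is exactly $dt\,\Sigma Y_t(x)$. With $\mu=v/(n\bar p)$, it follows that
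\begin{equation}\label{eq:Q}
\E\Big[\frac{Q_{t+1}-Q_t}{\mu\alpha_t}\,\Big|\,\F_t\Big]=\Sigma Y_t-LQ_t+O(h_t^2).
\end{equation}

Next consider $I_t=(t+1)Y_{t+1}-tY_t$. Its third block has conditional mean zero. Insertions contribute to the conditional mean of $I^c_t(x)$ the amount
\begin{multline*}
n\one\{s_t=x\}\,r_c\sum_{j:\,r_j=r_c}q_j\big[\psi(r_c+D_jQ_t(x))-\psi(r_c)\big]\\
=-n\one\{s_t=x\}\,\eta_cL_cQ_t(x)+O(h_t^2).
\end{multline*}
Replays contribute
\[
\frac{vr_c}{dP_t}\sum_{i\in\mathcal B_t(x,c)}p_t(i)\big[\psi(\delta_{z_i}(Q_t))-p_t(i)\big]
=-(\lambda_c-1)\big(\eta_cL_cQ_t+Y^c_t\big)(x)+O(h_t^2).
\]
To see the last equality, note that for an item with jump $j$ the bracket equals $\psi'(r_c)D_jQ_t(x)-\varepsilon_t(i)+O(h_t^2)$. By \eqref{eq:stale}, replacing the leading factor $p_t(i)$ by $\psi(r_c)$ costs $O(h_t^2)$. Then apply \eqref{eq:counts} and the estimate for $P_t$. Adding the contributions,
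\begin{equation}\label{eq:Y}
\E[I_t\mid\F_t]=Y_t-\Lambda Y_t-BQ_t+J(s_t)Q_t+O(h_t^2).
\end{equation}
Here block $c$ of $J(s)Q$ has entries $(1-n\one\{s=x\})\eta_cL_cQ(x)$, and its third block is zero.

Since $\sum_sJ(s)=0$, the Poisson equation of the chain has a solution: there are matrices $K(s)$ with $\E[K(s_{t+1})-K(s_t)\mid\F_t]=-J(s_t)$ for $t\ge2$. Define
\begin{align*}
\Xi_t&=I_t-BL^{-1}\frac{Q_{t+1}-Q_t}{\mu\alpha_t}+\big(K(s_{t+1})-K(s_t)\big)Q_t,\\
U_t&=Y_t-\mu^{-1}t^{\omega-1}BL^{-1}Q_t+t^{-1}K(s_t)Q_t,
\end{align*}
and $\xi_t=\Xi_t-\E[\Xi_t\mid\F_t]$. The $\xi_t$ are martingale differences, bounded by a deterministic constant on the whole probability space.

By \eqref{eq:Q} and \eqref{eq:Y}, $\E[\Xi_t\mid\F_t]=Y_t+MY_t+O(h_t^2)$. From the definitions,
\[
U_t-Y_t=O(t^{\omega-1}h_t),\qquad (t+1)U_{t+1}-tU_t=\Xi_t+O(t^{\omega-1}h_t+\alpha_t).
\]
Since $\alpha_t\le h_t^2$, we arrive at
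\begin{equation}\label{eq:U}
U_{t+1}=U_t+\frac{MU_t+\xi_t+\rho_t}{t+1},\qquad\rho_t=O(h_t^2+t^{\omega-1}h_t)=o(h_t).
\end{equation}

\paragraph{Step 4: convergence would have to be fast.}
Consider a scalar recursion
\[
y_{t+1}=y_t+\frac{\zeta y_t+\xi'_t+\rho'_t}{t+1},
\]
where $\zeta$ is an eigenvalue of $M$, the $\xi'_t$ are bounded martingale differences, $\rho'_t=o(h_t)$ and $y_t\to0$. Fix an integer $t_0>|\zeta|+1$, and put
\[
\Pi_t=\prod_{k=t_0+1}^t(1+\zeta/k),\qquad\Gamma_{t,k}=\frac{\Pi_t}{(k+1)\Pi_{k+1}}.
\]
Then $|\Pi_t|\asymp t^{\re\zeta}$ and $|\Gamma_{t,k}|\asymp k^{-1}(t/k)^{\re\zeta}$. Summing the increments of $y_t/\Pi_t$ gives
\begin{equation}\label{eq:solve}
y_t=\begin{cases}
\Pi_ty_{t_0}+\sum_{k=t_0}^{t-1}\Gamma_{t,k}(\xi'_k+\rho'_k)&\text{if }\re\zeta<-\frac12,\\[3pt]
-\sum_{k\ge t}\Gamma_{t,k}(\xi'_k+\rho'_k)&\text{if }\re\zeta>0.
\end{cases}
\end{equation}
In both cases $\sum_k|\Gamma_{t,k}|^2\asymp1/t$ over the indicated range. By Azuma's inequality and Borel--Cantelli, the noise contributes $O(t^{-1/2}\log t)$. The remainders contribute $o(h_t)$: use $h_k\le(t/k)^\beta h_t$ and $\re\zeta+\beta<0$ in the first case, and $h_k\le h_t$ in the second. Hence $y_t=o(h_t)$.

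Write \eqref{eq:U} in a complex basis in which $M$ is upper triangular. Apply the scalar estimate to the coordinates from last to first, absorbing those already treated into $\rho'_t$. This gives $U_t=o(h_t)$, and so $Y_t=o(h_t)$.

Now $\sum_{z\in Z_x}\nu_t(z)\delta_z(0)=(vdt/P_t)\,\Sigma Y_t(x)=o(h_t)$, and $\nu_t(x)$ is eventually bounded below. Lemma~\ref{lem:track} with $R_t=0$ gives $Q_t=o(h_t)$. Thus $\|Q_k\|\le h_k/2$ for all but finitely many $k$. Regularity gives $h_k\min\{1,(k/t)^\beta\}\le h_t$, so the definition of $h_t$ yields $h_t\le h_t/2+O(t^{-\beta})$. Therefore $h_t=O(t^{-\beta})$, and by the choice of $\beta$,
\begin{equation}\label{eq:small}
\rho_t=O(t^{-2\beta}+t^{\omega-1-\beta})=o(t^{-1/2}).
\end{equation}

\paragraph{Step 5: the noise prevents convergence.}
Let $\ell$ be a left eigenvector of $M$, lying in a single Fourier mode, whose eigenvalue $\zeta$ has positive real part. The three blocks of $\ell(\zeta+\Lambda)=-\ell BL^{-1}\Sigma$ are equal. So every block of $\ell$ is a non-zero multiple of a Fourier vector, and no entry of $\ell$ vanishes.

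With conditional probability $(1-v)q_j$, iteration $t$ stores a jump $j$. In that case
\[
\Xi_t=\big(0,\ 0,\ u(r_j)\one_{s_t}/d\big)+O(\|Q_t\|),
\]
where $\one_s$ is the indicator vector of $s$. Since $u(r_1)\ne u(r_0)$, the bounded conditional variances $v_t=\E[|\ell\xi_t|^2\mid\F_t]$ satisfy
\begin{equation}\label{eq:var}
\liminf_tv_t>0\quad\text{on }\Omega_0.
\end{equation}

Put $T_t=\sqrt t\sum_{k\ge t}\Gamma_{t,k}\,\ell\xi_k$ and $g_t=-\sqrt t\,\ell U_t$. Then $g_t$ is $\F_t$-measurable, $\E[T_t\mid\F_t]=0$, and $\sup_t\E|T_t|^4<\infty$ by Azuma's inequality. By \eqref{eq:solve} and \eqref{eq:small}, $T_t-g_t\to0$ almost surely on $\Omega_0$.

Choose events $\Omega_t\in\F_t$ with $\Pr(\Omega_t\triangle\Omega_0)\to0$. The function $F(y)=\bar y/(1+|y|)$ is bounded and Lipschitz on $\mathbb C$, so $F(g_t)\one_{\Omega_t}-F(T_t)\one_{\Omega_0}\to0$ in $L^2$. By Cauchy--Schwarz,
\[
0=\E\big[T_tF(g_t)\one_{\Omega_t}\big]=\E\Big[\frac{|T_t|^2}{1+|T_t|}\one_{\Omega_0}\Big]+o(1).
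\]
Thus $T_t\one_{\Omega_0}\to0$ in probability. The fourth-moment bound then gives $\E[|T_t|^2\one_{\Omega_t}]\to0$.

On the other hand, orthogonality of martingale differences gives
\begin{align*}
\E[|T_t|^2\one_{\Omega_t}]&=\sum_{k\ge t}t|\Gamma_{t,k}|^2\,\E[v_k\one_{\Omega_t}]\\
&\ge C^{-1}\inf_{k\ge t}\E[v_k\one_{\Omega_0}]-C\Pr(\Omega_t\triangle\Omega_0)
\end{align*}
for a deterministic $C>0$. If $\Pr(\Omega_0)>0$, then \eqref{eq:var} and Fatou's lemma show that the right side has a positive limit. This is a contradiction, so $\Pr(\Omega_0)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
By Theorem~\ref{thm:main}(a) and finiteness, every policy that is greedy for $Q_t$ is eventually greedy for $Q^\psi$. Along a trajectory of any policy from $s$, let $\delta_k$ be the TD error of the $k$th transition at $Q^\psi$. Telescoping gives
\begin{equation}\label{eq:tele}
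G-V(s)=\sum_{k\ge0}\gamma^k\delta_k-\sum_{k\ge0}\gamma^k\big(V(s_k)-Q^\psi(s_k,a_k)\big).
\end{equation}
The last sum is non-negative, and it vanishes under $\pi$. In the true MDP, $u(\delta_k)$ has conditional mean zero.

(a) For $|\delta|\le\Delta$,
\[
\kappa^{-\delta/\Delta}\le1-\frac{\kappa-1}{\kappa\Delta}\,u(\delta).
\]
Indeed, the two sides agree at $-\Delta$, $0$ and $\Delta$, the left side is convex, and the right side is affine between these points. So $\kappa^{-\delta_k/\Delta}$ has conditional mean at most $1$. By Jensen's inequality, so does its power $\kappa^{-\gamma^k\delta_k/\Delta}$. Iterated conditioning, bounded convergence and \eqref{eq:tele} give $\E^\pi\kappa^{-(G-V(s))/\Delta}\le1$. Markov's inequality proves (a).

(b) For $\theta\in[1,\kappa]$ we have $\theta\delta\ge u(\delta)$, with equality when $\theta=\psi_\kappa(\delta)$. Under any $q'\in\mathcal U_\kappa$, each $\delta_k$ therefore has non-negative conditional mean, and \eqref{eq:tele} gives $\E^\pi_{q'}G\ge V(s)$. Under the model with factors $\psi_\kappa(\delta_z(Q^\psi))$, the conditional means are zero, so every policy has expected return at most $V(s)$. This proves both equalities. Finally, all models in $\mathcal U_\kappa$ have the same possible transitions, so a return guaranteed with probability one under $q$ is guaranteed under each of them. \qed

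\end{document}
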